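\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\size}{\operatorname{size}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tw}{\mathrm{TH}}

\title{Two Parallel Copies Achieve Asymptotic Ratio $3/2$\\ for Online Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-copy online algorithm builds $k$ packings of one item sequence side by side
and is charged for the best of them. Fekete, Grosse-Holz, Keldenich and Schmidt
showed that eleven copies beat the lower bound of $1.54278$ on the asymptotic
competitive ratio of a single deterministic online bin packing algorithm. Their
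ratios tend to $3/2$ as $k$ grows.

We prove that two copies are enough to beat that bound and to reach this limit.
Our deterministic 2-copy algorithm \textsc{Twin Harmonic} needs at most
$\frac32\OPT+O(\sqrt{\OPT})$ bins on every input. Equivalently, one bit of advice
for the entire input gives asymptotic ratio $3/2$. Among algorithms that
distinguish items larger than $1/3$ only by finitely many size intervals, we show
that the infimum of the asymptotic ratios is $3/2$ for every $k\ge2$. For
arbitrary deterministic 2-copy algorithms we prove a lower bound of $9/7$.
\end{abstract}

\section{Introduction}

An online algorithm has to prepare for all continuations of its input with a
single solution. In bin packing this creates a familiar conflict. Space kept free
for large items is wasted if they never come, while tightly packed bins cannot
receive them if they do. A planner who may keep several solutions, and choose one
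at the end, can prepare each of them for a different future. Every additional
solution has to be stored and updated, so the basic question is how few are
needed to gain anything.

Fekete, Grosse-Holz, Keldenich and Schmidt~\cite{FGKS} studied this question
under the name of \emph{$k$-copy algorithms}. Each copy of their algorithm
\textsc{Predictive Harmonic}$_3$ (PH3) is tuned to a short range of one parameter
of the input. With eleven copies, PH3 is better than every single deterministic
online algorithm. Its asymptotic ratio approaches $3/2$ as the ranges become
shorter, and it stays above $3/2$ for every finite number of copies.

We show that no such estimate of the input is needed. One packing that expects
few large items and one that expects many can cover all inputs between them.

\subsection{Our Results}

All algorithms in this paper are deterministic, and all ratios are asymptotic.
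\begin{itemize}
\item We give a 2-copy algorithm, \textsc{Twin Harmonic} (TH), whose better
packing has at most $\frac32\OPT+O(\sqrt{\OPT})$ bins for arbitrary item sizes
and arrival orders (Theorem~\ref{t:main}). Its ratio is exactly $3/2$
(Theorem~\ref{t:tight}). The least number of copies that beats every single
online algorithm is therefore two, where the previous bound was eleven. In terms
of advice, one bit achieves the ratio that \textsc{ReserveCritical}~\cite{BKLL}
obtains from a logarithmic number of bits.

\item We consider \emph{interval algorithms}, which see an item larger than $1/3$
only through a finite partition of the sizes into intervals. PH3 is of this kind.
For every $k\ge2$, the infimum of the ratios of $k$-copy interval algorithms is
$3/2$ (Theorem~\ref{t:interval}). Within this class, the second copy brings the
entire benefit of parallelism.

\item No 2-copy algorithm has a ratio below $9/7>1.285$ (Theorem~\ref{t:lower}).
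\end{itemize}
The main new tool is an exchange step, in which two medium items turn a half-full
bin of small items into room for a large item. The proofs need no computer
assistance.

\subsection{Related Work on Online Bin Packing}

Lee and Lee~\cite{LL} introduced \textsc{Harmonic}, which packs each of several
size classes separately. Its refinements~\cite{LL,RBLL,Seiden} set aside a
fraction of a class to share bins with other items. Heydrich and van
Stee~\cite{HvS} combined medium and large items by their exact sizes and tried to
keep the smaller medium items single, an idea that also appears in work of Babel
et al.~\cite{BCKK} on cardinality constraints. \textsc{Advanced Harmonic}, due to
Balogh et al.~\cite{AH}, has ratio at most $1.57829$. A recent preprint~\cite{Martin}
reports $1.57822$ after retuning its parameters. Lower bounds begin with Yao's
$3/2$~\cite{Yao} and currently stand at $1.54278$~\cite{BBDEL}.

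We borrow from this line of work the size classes, the shared bins and the
preference for small single medium items. As in~\cite{AH}, our analysis fixes a
threshold size from the final packing and divides the cost of a shared bin between
its two parts.

\subsection{Related Work on Online Bin Packing with Advice}

Boyar et al.~\cite{BKLL} obtained ratio $3/2$ with $\log n+o(\log n)$ advice bits
on inputs of $n$ items. Their algorithm \textsc{ReserveCritical} is told how many
items lie in $(1/2,2/3]$, and it places small items next to the space reserved for
them. The same division of a bin underlies PH3 and our containers, as well as the
algorithm \textsc{RedBlue} of Angelopoulos et al.~\cite{ADKRR}, which has ratio
$3/2+\varepsilon$ with constant advice. A second algorithm in~\cite{ADKRR}
achieves $1.47012+\varepsilon$ with a much larger constant amount of advice. We do
not improve that ratio; our subject is the smallest possible amount of advice.

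With a constant number of bits \emph{per item}, ratio $1+\varepsilon$ is
possible~\cite{RRvS}. Mikkelsen~\cite{Mikkelsen} proved that every ratio below
$4-2\sqrt2\approx1.172$ requires linear advice. We know of no stronger published
lower bound for two copies.

\subsection{Related Work on Parallel Online Algorithms}

Halld\'orsson et al.~\cite{HIMT} allowed an online algorithm to maintain several
independent sets, and Albers and Hellwig~\cite{AlbersHellwig} studied parallel
schedules for makespan minimization. For list update, the best of three online
algorithms beats the deterministic lower bound~\cite{ListUpdate}. The work closest
to ours is that of Fekete et al.~\cite{FGKS}, with which we compare in
Section~\ref{s:compare}.

\section{Preliminaries}

\subsection{$k$-Copy Online Algorithms}

A \emph{$k$-copy algorithm} is a tuple $\mathcal A=(A_1,\dots,A_k)$ of online
algorithms. We write $A_i(I)$ for the number of bins that $A_i$ uses on input $I$,
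and $\OPT=\OPT(I)$ for the offline minimum. The \emph{asymptotic competitive ratio}
of $\mathcal A$ is
\[
R^\infty_{\mathcal A}=\limsup_{N\to\infty}\ \sup_{I:\,\OPT(I)=N}\ \frac{\min_i A_i(I)}{N}.
\]
An oracle can name the best copy, and conversely one can run a copy for each advice
string. Thus $2^b$ copies are equivalent to $b$ bits of advice~\cite[Lemma~1]{FGKS}.

\subsection{Bin Packing}

The input is a sequence of items from $(0,1]$; we identify an item with its size.
Each item must be placed irrevocably into a bin of capacity $1$ before the next one
is shown. An item is \emph{small} if it lies in $(0,1/3]$, \emph{medium} if it lies
in $(1/3,1/2]$, and \emph{large} otherwise. The corresponding parts of $I$ are
$I_S$, $I_M$ and $I_L$. We put $m=|I_M|$ and $\ell=|I_L|$, and write $\size(\cdot)$
for total size. Clearly,
\begin{equation}\label{e:opt}
\OPT\ge\size(I),\qquad \OPT\ge\ell,\qquad \OPT\ge m/2.
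\end{equation}
All constants hidden in $O(\cdot)$ are absolute.

\begin{definition}[Classes]
The small items are partitioned into the following classes.
\begin{itemize}
\item For $3\le j\le20$ with $j\ne8$, the class $C_j=(\frac1{j+1},\frac1j]$ has
\emph{index} $j$.
\item The classes $C_8=(\frac19,\frac{11}{90}]$ and $C_8'=(\frac{11}{90},\frac18]$
both have index $8$.
\item The two classes $(\frac1{24},\frac1{21}]$ and $(0,\frac1{24}]$ are called
\emph{dust}.
\end{itemize}
For a class of index $j$ we write $p=\lfloor j/3\rfloor$.
\end{definition}

\begin{definition}[Plain bins and containers]
A \emph{plain bin} is a bin reserved for one class. A \emph{container} is a part of
a bin that has capacity $1/3$ and is reserved for one class. For a class of index
$j$, a plain bin is \emph{finished} when it has $j$ items, and a container when it
has $p$ items. For a dust class, either one is finished when the next item of the
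class does not fit. Each class has at most one unfinished container at a time, and
a container is started only when it receives its first item.
\end{definition}

A finished plain bin of dust has content greater than $20/21$. A finished container
of dust has content greater than $7/24$: in the first dust class it holds seven
items, and in the second its free space is less than $1/24$.

\begin{definition}[Guests]\label{d:guests}
Every container is a \emph{guest} of nominal size $1/3$. An algorithm may also
declare an arriving medium item to be a guest, with a nominal size that is at least
its size. A guest of nominal size $v$ and a large item $a$ are \emph{compatible} if
$a+v\le1$. A guest or large item is \emph{lone} if its bin contains nothing else.

A new guest joins a compatible lone large item, and a new large item joins a
compatible lone guest. If there are several, the oldest is chosen. If there is
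none, a new bin is opened.
\end{definition}

Both of our copies place all guests and all large items by this rule. An object can
become lone only on arrival, and only if it has no compatible lone partner. This
gives the following invariant.

\begin{lemma}\label{l:lone}
A lone guest and a lone large item are never compatible.
\end{lemma}

\section{\textsc{Twin Harmonic}}

\textsc{Twin Harmonic} is the pair $\Tw=(\Tw_1,\Tw_2)$. Both copies divide the items
of a class, in order of arrival, into \emph{rounds}. A round starts when its first
item arrives. Rounds of different classes may be interleaved arbitrarily, and at
the end each class has at most one incomplete round.

The first copy creates few enough containers to be $3/2$-competitive if no large
item ever arrives.

\begin{algo}[$\Tw_1$]
Medium items are packed two per bin. In each round, a class of small items fills
$f$ plain bins and then $g$ containers, with $f$ and $g$ as in Table~\ref{t:first}.
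\end{algo}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Class & $f$ & $g$ & $V_0$ & $\alpha=f/V_0$ & $\beta=6-3\alpha$\\
\hline
$C_3,C_4,C_5$ & $1$ & $0$ & $3/4$ & $4/3$ & $2$\\
$C_6,\dots,C_{20}$ & $p$ & $1$ & $p$ & $1$ & $3$\\
$C_8'$ & $2$ & $1$ & $11/5$ & $10/11$ & $36/11$\\
dust & $4$ & $3$ & $14/3$ & $6/7$ & $24/7$\\
\hline
\end{tabular}
\caption{The rounds of $\Tw_1$. A complete round has total size at least $V_0$.
The rates $\alpha$ and $\beta$ are used only in the analysis.}
\label{t:first}
\end{table}

The second copy must cope with optimal bins that hold a large item just above
$1/2$, a medium item just above $1/3$, and further items of total size nearly
$1/6$. If medium items are packed in pairs, the first two items already use the
allowance of $3/2$ bins. The remaining items must then cost nothing. Putting all
of them into containers would achieve this. However, it costs up to $9/2$ bins per
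unit of size when large items are scarce, and the first copy can offset only the
rate $\beta$.

We therefore put some of these items into \emph{base bins}, which are filled to
about one half. Two medium items can later cancel the cost of a base bin: one goes
on top of it, and the other waits for a large item. If smaller medium items arrive,
they replace the waiting item in the same way. The medium items may also come
first, so that they are already packed in pairs. Then either such a pair leaves a
useful gap, or it is large enough to pay for additional containers.

Two preparations are needed. First, a base bin must leave room for every medium
item that could share a bin with one of its items and a large item. For this
purpose let
\[
\sigma_0=\tfrac16,\qquad \sigma_1=\tfrac19,\qquad \sigma_2=\tfrac1{21},
\]
and let \emph{tier} $i\in\{1,2\}$ consist of the classes inside
$(\sigma_i,\sigma_{i-1}]$. Second, we round medium items. The $t$-th medium item $a$
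has \emph{rounded size} $\bar a$, the least multiple of
\[
\eta_t=\frac1{126\cdot2^{\lceil\log_4t\rceil}}
\]
that is at least $a$. The numbers $1/2$ and $1/2-\sigma_i$ are multiples of $1/126$,
so rounding never moves an item past one of them.

\begin{algo}[$\Tw_2$]\label{a:second}
Each tier keeps a \emph{gap list} of bins and a set of \emph{slots}, both initially
empty. A slot has a numerical \emph{key} and is \emph{open}, \emph{moving} or
\emph{closed}. An open slot is located at a bin.

\medskip\noindent\emph{Small items.}
\begin{itemize}
\item All dust is put into containers.
\item For $j\le5$, a round of $C_j$ puts $j$ items into a plain bin and one item
into a container.
\item Suppose that a class of index $j$ in tier $i$ starts a round.
\begin{itemize}
\item \emph{Gap round.} If the gap list of tier $i$ is not empty, remove its oldest
bin. This bin holds two medium items $a$ and $b$, and its \emph{gap} is
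$\gamma=1-\bar a-\bar b$. The round has $2p+2$ items. The first
$\min\{2,\lfloor j\gamma\rfloor\}$ go into this bin and the others into containers.
\item \emph{Base round.} Otherwise, open a new \emph{base bin}, and create at it an
open slot of tier $i$ with key $1/2+\sigma_i$. The round puts $j+1-2p$ items into
the base bin and then $2p$ items into containers. For $C_8'$ these two numbers are
replaced by $4$ and $6$.
\end{itemize}
\end{itemize}

\noindent\emph{Medium items.}
For each value $v$, the items of rounded size $v$ are grouped into consecutive
\emph{couples}, which are assigned alternately to tiers $1$ and $2$. When the first
item of a couple of tier $i$ arrives, one of two actions is chosen.
\begin{itemize}
\item \emph{Exchange.} Suppose that $v\le1/2-\sigma_i$ and that tier $i$ has an open
slot with key greater than $v$. Take an open slot of tier $i$ with the largest key
(the oldest in case of a tie), and put the item into its bin. The slot gets key $v$
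and is moving until the second item of the couple arrives. That item becomes a
guest of nominal size $v$, and the slot is now located at its bin. The slot is open
as long as this guest is lone. It is closed permanently if this guest comes to
share its bin with a large item.
\item \emph{Pairing.} Otherwise, both items of the couple go into one new bin.
\end{itemize}
Whenever an item from a couple of tier $i$ becomes the second medium item in a bin,
that bin is added to the gap list of tier $i$.
\end{algo}

Note that an exchange at a lone medium guest also adds a bin to the gap list. That
guest is then no longer lone, so it never receives a large item, and the slot moves
on. The key of a slot can only decrease.

\begin{lemma}
$\Tw_2$ never overfills a bin.
\end{lemma}

\begin{proof}
The small items in a base bin of $C_6$, $C_7$, $C_8$ or $C_8'$ have total size at
most $3/6$, $4/7$, $5\cdot11/90$ or $4/8$, respectively. Each of these is at most
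$11/18=1/2+\sigma_1$. For $j=9,\dots,20$, a base bin receives
\[
4,\ 5,\ 6,\ 5,\ 6,\ 7,\ 6,\ 7,\ 8,\ 7,\ 8,\ 9
\]
items. Their total size is at most $1/2$, except for $j=11$, where it is at most
$6/11<23/42=1/2+\sigma_2$. An exchange thus adds an item of size at most
$1/2-\sigma_i$ to a bin that holds either one medium item or a base of final size
at most $1/2+\sigma_i$. A bin is used by at most one gap round, which adds at most
$\lfloor j\gamma\rfloor/j\le\gamma$. All other placements are feasible by definition.
\end{proof}

\subsection{Competitive Ratio}

Let $D$ be the number of distinct rounded sizes in the input, and let
\[
\Delta=1+D+\sum_{a\in I_M}(\bar a-a).
\]
For each rounded size, at most one couple is waiting for its second item. Hence at
most $D$ slots are moving at any time, and at most $(m+D)/2$ couples are started.

\begin{theorem}\label{t:main}
For every input $I$,
\[
\min\{\Tw_1(I),\Tw_2(I)\}\le\tfrac32\OPT+O(\Delta)\le\tfrac32\OPT+O(\sqrt{\OPT}).
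\]
\end{theorem}

The proof depends on whether $\Tw_2$ ends with a lone large item of size at most
$2/3$. If it does not, we bound a weighted average of the two copies. If it does,
we show that $\Tw_2$ is good on its own.

For a small item $a$, let $\alpha(a)$ and $\beta(a)$ be the rates of its class in
Table~\ref{t:first}. Define
\[
W=\ell+\frac m2+\sum_{a\in I_S}\alpha(a)\,a.
\]

\begin{lemma}[The first copy]\label{l:first}
$\Tw_1(I)\le\max\{\frac32\size(I),\,W\}+O(1)$.
\end{lemma}

\begin{proof}
We first verify the column $V_0$ of Table~\ref{t:first}. In the first row, a
complete round has size greater than $j/(j+1)\ge3/4$. In the second row it has
$p(j+1)$ items greater than $1/(j+1)$. In the third it has $18$ items greater than
$11/90$. In the fourth its size exceeds
$4\cdot\frac{20}{21}+3\cdot\frac7{24}>\frac{14}3$.

Every row satisfies $f=\alpha V_0$ and $f+g\le\frac32V_0$; in the second row this
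uses $p\ge2$. So there are at most $\sum_{a\in I_S}\alpha(a)a+O(1)$ plain bins, and
at most $\frac32\size(I_S)+O(1)$ plain bins and containers together.

If no container is lone at the end, then every bin holds a large item, holds medium
items, or is plain. This gives at most $W+O(1)$ bins. Otherwise, every lone large
item exceeds $2/3$ by Lemma~\ref{l:lone}, so there are at most $\frac32\size(I_L)$
of them. The medium items occupy $\lceil m/2\rceil\le\frac32\size(I_M)+1$ bins.
Every other bin is plain or holds a container, so the total is at most
$\frac32\size(I)+O(1)$.
\end{proof}

From now on, all rounds, bins and slots are those of $\Tw_2$. For a complete round,
let $V$ be its total size, and let $c$ be the number of items that it puts into
containers, divided by $p$. Up to an additive constant, the number of containers of
a class other than dust is the sum of $c$ over its complete rounds. Dust of total
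size $V$ occupies at most $\frac{24}7V+2$ containers.

\begin{lemma}[Rounds]\label{l:rounds}
Consider a complete round of a class with rate $\beta$.
\begin{enumerate}
\item[(a)] If it is not a gap round, then it opens one plain or base bin,
$1+c\le\beta V$, and $1+wc\le(1+2w)V$ for all $w\in[0,1/4]$. In particular, $V\ge1$.
\item[(b)] If it is a gap round with gap $\gamma$, then $V\ge2/3$, $c\le3$, and
$c\le\beta V+2-6\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Outside $C_8'$ the round has $j+1$ items, so $V>1$. We have $c=1$ and $\beta=2$
for $j\le5$, and $c=2$ and $\beta=3$ for $j\ge6$. Both inequalities follow. For
$C_8'$ we have $V>11/9$ and $c=3$. Then $\beta V>4$, and
$1+3w\le\frac{11}9(1+2w)$ holds for $w\le2/5$.

(b) Let $e=\min\{2,\lfloor j\gamma\rfloor\}$. Since $p\ge2$ and $j+1\le3p+3$,
\[
c=2+\frac{2-e}p\le3\qquad\text{and}\qquad 3V>\frac{6(p+1)}{j+1}\ge2.
\]
As $\beta\ge3$, it suffices to prove $c\le3V+(2-6\gamma)$. The last term is positive
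because $\gamma<1/3$.
\begin{itemize}
\item If $e=2$, then $c=2<3V$.
\item If $e=0$, then $\gamma<1/j\le1/6$. So $2-6\gamma>1$, while $c\le3$.
\item If $e=1$, then $c\le5/2$ and $\gamma<2/j$. For $j=6$ we have $3V>18/7>5/2$.
For $j=7$ we have $3V+2-6\gamma>9/4+2/7>5/2$. For $j\ge8$ we have $3V>2$ and
$2-6\gamma>1/2$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Few large items]\label{l:few}
If $\Tw_2$ ends without a lone large item of size at most $2/3$, then
\[
\Tw_2(I)\le6\size(I)-3W+O(\Delta).
\]
\end{lemma}

\begin{proof}
The quantity $6a-3$ is positive for every large item $a$ and exceeds $1$ if $a>2/3$.
So at most $6\size(I_L)-3\ell$ bins consist of a lone large item.

Charge every other bin to the first item in it that is not large. This item starts
a plain bin, a base bin or a container, or it is medium. Each couple is charged at
most once: for its first item in a pairing, and for its second item in an exchange.
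By Lemma~\ref{l:rounds} and the bound for dust, the number of these bins is at most
\[
\frac m2+\sum_{a\in I_S}\beta(a)\,a+\sum_{\text{gap rounds}}(2-6\gamma)+O(\Delta).
\]
For a gap above the medium items $a$ and $b$ we have
$2-6\gamma=(6\bar a-2)+(6\bar b-2)$. Every medium item satisfies $6\bar a-2>0$ and
lies in the bin of at most one gap round. The last sum is therefore at most
$6\size(I_M)-2m+O(\Delta)$. Substituting $\beta=6-3\alpha$ gives
\[
\Tw_2(I)\le6\size(I)-3\ell-\frac{3m}2-3\sum_{a\in I_S}\alpha(a)\,a+O(\Delta),
\]
which is the claim.
\end{proof}

For the next two lemmas, assume that $\Tw_2$ ends with a lone large item of size at
most $2/3$. Let $1-x$ be the size of the smallest lone large item, so that
$x\in[1/3,1/2)$. By Lemma~\ref{l:lone}, every lone guest has nominal size greater
than $x$. A slot at a base bin has key greater than $1/2$. Thus, at the end,
\begin{equation}\label{e:final}
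\text{no container is lone, and every open slot has key greater than $x$.}
\end{equation}
Let $F$ be the number of plain bins and $U$ the number of slots that are open at the
end. A bin without a large item is plain, carries an open slot, or contains the
first item of a couple. Hence
\begin{equation}\label{e:count}
\Tw_2(I)\le\ell+\frac m2+F+U+\frac D2.
\end{equation}

Call a tier \emph{crowded} if it ends with more than $D$ open slots. Let $r$ be the
largest index of a crowded tier, and let $r=0$ if neither tier is crowded. Put
\[
\mu=\tfrac12-\sigma_r,\qquad z=\min\{x,\mu\}.
\]
A medium item or a couple is \emph{low} if its rounded size is at most $z$. Let
$m_0$ be the number of low items. A low couple of tier $r$ is \emph{productive} if
it performs an exchange on a slot whose key was greater than $z$. Let $P$ be the
number of productive couples, and let $G$ be the number of gap rounds of tier $r$.
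If $r=0$, then $z=1/3$ and $m_0=0$, and we set $P=G=0$.

The next lemma says that almost every low couple of tier $r$ is put to use,
whatever the order of arrival.

\begin{lemma}[Exchanges and gaps]\label{l:exchange}
We have $P+G\ge m_0/4-2D$. Moreover, at the end at least $P$ slots of tier $r$ are
not open, and at least $P-D$ are closed.
\end{lemma}

\begin{proof}
There is nothing to prove for $r=0$, so let $r\ge1$. For each rounded size the
couples alternate between the tiers. Tier $r$ therefore receives at least $m_0/4-D$
low couples. Let $\tau$ be the moment at which the last base round of tier $r$
starts. At most $D$ couples are waiting for their second item at time $\tau$; we
disregard them.

Consider a low couple of tier $r$ that starts after $\tau$. More than $D$ slots of
the tier are open at the end. All of them exist from time $\tau$ on, and none of them
is ever closed. By~\eqref{e:final}, their keys exceed $x\ge z$ at all times, because
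keys only decrease. At most $D$ of them are moving when the couple starts, so one
of them is open. The rounded size of the couple is at most $z\le1/2-\sigma_r$.
Hence the couple performs an exchange. It takes an open slot with the largest key,
so it is productive.

Now consider a low couple of tier $r$ that is completed before $\tau$ and is not
productive. It performs either a pairing or an exchange on a slot with key at most
$z<1/2$. Such a slot is located at a lone medium guest. In both cases the couple
adds a bin to the gap list of tier $r$ before time $\tau$, and different couples add
different bins. The list is empty at time $\tau$, since a base round starts then. So
each of these bins has been removed by its own gap round. This proves the first
claim.

A productive couple lowers a key from above $z$ to at most $z$, which can happen
only once per slot. By~\eqref{e:final}, none of these $P$ slots is open at the end,
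and at most $D$ of them are moving.
\end{proof}

\begin{lemma}[Many large items]\label{l:many}
If $\Tw_2$ ends with a lone large item of size at most $2/3$, then
$\Tw_2(I)\le\frac32\OPT+O(\Delta)$.
\end{lemma}

\begin{proof}
\emph{Case 1: $x\le\mu$, so that $z=x$.} Define
\[
\rho=\frac1{2x}\in\Bigl(1,\frac32\Bigr],\qquad
w=\frac{\rho-1}2\in\Bigl(0,\frac14\Bigr],\qquad
\theta=\frac23(1-4w).
\]
Then $\rho=1+2w$ and $0\le\theta\le1-w$.

Let $B$ be the number of base bins, which is also the number of slots. Let $K$ be
the number of containers and $Q$ the number of closed slots. By~\eqref{e:final},
exactly $h=K+Q$ large items are not lone. We have $U\le B-Q$, and $Q\ge P-D$ by
Lemma~\ref{l:exchange}. Therefore
\begin{equation}\label{e:slots}
U+wh\le B+wK-(1-w)Q\le B+wK-\theta P+D.
\end{equation}

We bound $F+B+wK$ round by round, using Lemma~\ref{l:rounds}. A complete round that
is not a gap round contributes $1+wc\le\rho V$. A complete gap round contributes
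\[
wc\le4w=\tfrac23\rho-\theta\le\rho V-\theta.
\]
Dust contributes at most $\frac{24}7w\le\rho$ per unit of size, plus a constant.
Hence
\begin{equation}\label{e:small}
F+B+wK\le\rho\size(I_S)-\theta G+O(1).
\end{equation}
Combining \eqref{e:count}, \eqref{e:slots} and \eqref{e:small} with
Lemma~\ref{l:exchange}, we obtain
\[
\Tw_2(I)\le(\ell-wh)+\Bigl(\frac m2-\frac{\theta m_0}4\Bigr)+\rho\size(I_S)+O(\Delta).
\]
We distribute the two terms in parentheses over the items.
\begin{itemize}
\item A low medium item $a$ receives $\frac12-\frac\theta4=\frac\rho3\le\rho a$.
\item Any other medium item $a$ receives $\frac12=\rho x\le\rho\bar a$.
\item A lone large item $a$ receives $1$. Since $1-a\le x$, we have
$\rho(1-a)\le\frac12$, that is, $1\le\rho a+\frac32-\rho$.
\item Any other large item $a$ receives $1-w=\frac32-\frac\rho2\le\rho a+\frac32-\rho$.
\end{itemize}
Summing, and using~\eqref{e:opt} together with $\rho\le3/2$, we get
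\[
\Tw_2(I)\le\rho\size(I)+\Bigl(\frac32-\rho\Bigr)\ell+O(\Delta)\le\frac32\OPT+O(\Delta).
\]

\emph{Case 2: $x>\mu$, so that $z=\mu$.} Rounding does not move an item past $\mu$,
so a medium item is low exactly if its size is at most $\mu$. Let $B'$ be the number
of base bins in tiers $i\le r$, and let $I'$ consist of the small items greater than
$\sigma_r$. The tiers $i>r$ are not crowded, so Lemma~\ref{l:exchange} gives
\[
U\le B'-P+2D.
\]
The rounds counted by $F$, $B'$ and $G$ are distinct and consist of items of $I'$. By
Lemma~\ref{l:rounds},
\[
F+B'+\tfrac23G\le\size(I')+O(1).
\]
Lemma~\ref{l:exchange} also gives $P+\frac23G\ge m_0/6-2D$. Substituting these
bounds into~\eqref{e:count} yields
\[
\Tw_2(I)\le\ell+\frac m2-\frac{m_0}6+\size(I')+O(\Delta)=\sum_{a\in I}u(a)+O(\Delta),
\]
where
\[
u(a)=\begin{cases}
0&\text{for }a\le\sigma_r,\\
a&\text{for }\sigma_r<a\le1/3,\\
1/3&\text{for }1/3<a\le\mu,\\
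1/2&\text{for }\mu<a\le1/2,\\
1&\text{for }a>1/2.
\end{cases}
\]
It remains to show that the items of any feasible bin have total weight at most $3/2$.

If the bin has no large item, this follows from $u(a)\le\frac32a$ for $a\le1/2$.
Suppose that it has a large item and a medium item greater than $\mu$. These two
weigh $3/2$, and every other item is smaller than $1/2-\mu=\sigma_r$ and weighs
nothing. Finally, suppose that it has a large item and no such medium item. Then all
other items satisfy $u(a)\le a$, and their total size is less than $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $\Tw_2$ ends with a lone large item of size at most $2/3$, the first inequality
follows from Lemma~\ref{l:many}. If $W\le\frac32\size(I)$, it follows from
Lemma~\ref{l:first}. In the remaining case, Lemmas~\ref{l:first} and~\ref{l:few} give
\begin{align*}
\min\{\Tw_1(I),\Tw_2(I)\}&\le\tfrac34\Tw_1(I)+\tfrac14\Tw_2(I)\\
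&\le\tfrac34W+\tfrac14\bigl(6\size(I)-3W\bigr)+O(\Delta)\\
&=\tfrac32\size(I)+O(\Delta)\le\tfrac32\OPT+O(\Delta).
\end{align*}
For the second inequality we may assume $m\ge1$. All rounded sizes lie in
$(1/3,1/2]$ and are multiples of $\eta_m>1/(252\sqrt m)$, so $D\le42\sqrt m$. The
total rounding error is at most $\sum_{t\le m}1/\sqrt t\le2\sqrt m$.
By~\eqref{e:opt}, $\Delta=O(\sqrt{\OPT})$.
\end{proof}

\subsection{Tightness}

\begin{theorem}\label{t:tight}
$R^\infty_{\Tw}=3/2$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{t:main}. For the lower bound, present $N$ items of
size $2/5$ and $N$ items of size $3/5$, so that $\OPT=N$. Without small items, no
slot and no guest is ever created. Both copies therefore use at least $N/2$ bins for
the medium items and $N$ further bins for the large ones.
\end{proof}

\section{Limits of Parallel Online Bin Packing}

\subsection{Competitive Ratio of $k$-Copy Interval Algorithms}

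\begin{definition}[Interval algorithm]
An online algorithm is an \emph{interval algorithm} if $(1/3,1]$ has a partition into
finitely many intervals such that replacing an item by another item from the same
interval never changes a decision. The treatment of small items is unrestricted.
A $k$-copy interval algorithm consists of $k$ interval algorithms.
\end{definition}

This class contains PH3 and the algorithms of~\cite{LL,RBLL,Seiden}. The lower
bound in the next theorem uses a standard obstruction for such
algorithms~\cite{RBLL,HvS}. The point is that two copies already match it.

\begin{theorem}\label{t:interval}
For every $k\ge2$, the infimum of $R^\infty_{\mathcal A}$ over all $k$-copy interval
algorithms $\mathcal A$ is $3/2$.
\end{theorem}

\begin{proof}
Choose $a\in(1/3,1/2)$ in the interior of an interval of each of the $k$ partitions.
Present $N$ items of size $a$ and $N$ items of size $1-a$, so that $\OPT=N$. If a
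copy combined two items of different sizes, it would still do so after a slight
increase of the medium item, and would overfill the bin. So every copy uses at least
$3N/2$ bins.

For the upper bound, fix a positive integer $q$ and run $\Tw$ with
$\eta_t=1/(126q)$ for all $t$. All nominal sizes are multiples of $1/(126q)$.
The decisions thus depend on a medium or large item only through its size rounded
up to such a multiple, and both copies are interval algorithms. The proof of the
first inequality of Theorem~\ref{t:main} applies unchanged, since it only needs
that items are rounded up, and not past $1/2$ or $1/2-\sigma_i$. Now
$\Delta\le1+21q+2\OPT/(126q)$, so the ratio is at most $3/2+O(1/q)$. Further copies
cannot increase it.
\end{proof}

\subsection{A Lower Bound for 2-Copy Online Algorithms}

For unrestricted algorithms, we use the three item types of Yao~\cite{Yao} and vary
the number of large items.

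\begin{theorem}\label{t:lower}
Every deterministic 2-copy algorithm has asymptotic competitive ratio at least $9/7$.
\end{theorem}

\begin{proof}
The small, medium and large items have sizes $0.15$, $0.34$ and $0.51$. Let $N$ be a
multiple of $24$. For $t\in\{0,7/4\}$, the input $J_t$ consists of $6N$ small items
followed by $tN$ large items. For $t\in\{0,10/3,6\}$, the input $J_t'$ consists of
$6N$ small, then $6N$ medium, and then $tN$ large items. A bin can hold six small
items, or one large and three small items. It can also hold two medium and two small
items, or one item of each type. Hence
\[
\OPT(J_t)\le(1+t/2)N,\qquad \OPT(J_t')\le(3+t/2)N.
\]
Suppose that the ratio is below $9/7$. For large $N$, each of the five inputs then has
a \emph{successful} copy, which uses fewer than $9/7$ times the stated number of bins.

Call a bin \emph{blocked} if a large item does not fit into it. After the small
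items, let copy $i$ have $s_iN$ bins, of which $b_iN$ are blocked. After the medium
items, let it have $n_iN$ bins, of which $d_iN$ are blocked. Its cost is at least
$\max\{s_i,b_i+t\}N$ on $J_t$ and at least $\max\{n_i,d_i+t\}N$ on $J_t'$.

Give weight $1$ to a small item and weight $2$ to a medium item. Before the large
items arrive, a blocked bin weighs at most $6$ and any other bin at most $3$. For
bins without small items these bounds are $4$ and $2$. In particular, a bin weighs at
most $2$, plus $2$ if it is blocked, plus $2$ if it contains a small item. The total
weight is $6N$ after the small items and $18N$ after the medium items. It follows that
\[
s_i+b_i\ge2,\qquad n_i+d_i\ge6,\qquad s_i+n_i+d_i\ge9.
\]
We now go through the five inputs.
\begin{enumerate}
\item Let copy 1 be successful on $J_0$. Then $s_1<9/7$, and so $b_1>5/7$. Since
$d_1\le n_1$, we also get $n_1\ge(9-s_1)/2>27/7$.
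\item Success on $J_0'$ means a cost below $\frac{27}7N$. Copy 1 fails, so
$n_2<27/7$ and $d_2>15/7$.
\item Success on $J_6'$ means a cost below $\frac{54}7N$. Copy 2 fails, so
$d_1<12/7$ and $n_1\ge9-s_1-d_1>6$.
\item Success on $J_{10/3}'$ means a cost below $6N$. Copy 1 fails, so $d_2<8/3$ and
$s_2\ge9-n_2-d_2>52/21$.
\item Success on $J_{7/4}$ means a cost below $\frac{135}{56}N$. Copy 1 fails because
$b_1+\frac74>\frac{138}{56}$, and copy 2 fails because $\frac{52}{21}>\frac{135}{56}$.
\end{enumerate}
This is a contradiction.
\end{proof}

\subsection{Comparison to Related Algorithms}\label{s:compare}

Table~\ref{t:compare} places \textsc{Twin Harmonic} among the known results. The
figures for PH3 and \textsc{RedBlue} are taken from~\cite{FGKS}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Copies & Advice bits & Asymptotic ratio\\
\hline
any single algorithm~\cite{BBDEL} & $1$ & $0$ & at least $1.54278$\\
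PH3~\cite{FGKS} & $6$ & $3$ & $1.5714$\\
PH3 & $11$ & $4$ & $1.5406$\\
PH3 & $1024$ & $10$ & $1.5005$\\
\textsc{RedBlue}~\cite{ADKRR} & $65536$ & $16$ & $1.5293$\\
\textsc{ReserveCritical}~\cite{BKLL} & unbounded & $\log n+o(\log n)$ & $1.5$\\
\textsc{Twin Harmonic} & $2$ & $1$ & $1.5$\\
second algorithm of~\cite{ADKRR} & large constant & large constant & $1.47012+\varepsilon$\\
\hline
\end{tabular}
\caption{Guarantees for online bin packing with parallel copies or advice.}
\label{t:compare}
\end{table}

PH3 always packs medium items in pairs, and its guarantee is $3/2$ only when its
parameter matches the input exactly. Each copy of \textsc{Twin Harmonic} achieves
$3/2$ on a whole range of inputs. The size classes extend the range of the first
copy, and the exchanges extend that of the second. Lemmas~\ref{l:first}
and~\ref{l:few} show that the two ranges meet.

\section{Conclusion}

Two parallel packings achieve asymptotic ratio $3/2$, so the advantage of
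parallelism in online bin packing appears at the smallest possible number of copies.
For interval algorithms, no further copy lowers the infimum of the ratios.

In general, the best ratio for two copies lies between $9/7$ and $3/2$. By
Theorem~\ref{t:interval}, an improvement of the upper bound must distinguish
arbitrarily close sizes above $1/3$. How many copies are needed to go below $3/2$?
Our additive term also leaves open whether two copies can achieve \emph{absolute}
ratio $3/2$.

\end{document}
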